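\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\tA}{\mathcal{A}}
\newcommand{\tB}{\mathcal{B}}
\newcommand{\tE}{\mathcal{E}}
\newcommand{\tP}{\mathcal{P}}
\newcommand{\tQ}{\mathcal{Q}}
\newcommand{\tU}{\mathcal{U}}
\newcommand{\tW}{\mathcal{W}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\Ran}{\mathrm{Range}(\mathcal{A}^T)}
\newcommand{\bcirc}{\mathrm{bcirc}}
\newcommand{\unfold}{\mathrm{unfold}}
\newcommand{\fold}{\mathrm{fold}}

\title{A direct convergence proof of residual-based Kaczmarz methods for consistent tensor equations with t-product}
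\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a consistent real tensor equation with t-product and an initial value in the range of the transposed coefficient tensor, Ji, Sun and Yin bounded the convergence rate of the residual-based Kaczmarz method by means of the Kantorovich inequality. The same bound is derived here from one observation: after two consecutive errors are normalized, the coefficient tensor maps their sum and their difference to tensors of equal norm. Only the definition of the extreme singular values as extreme stretching factors is needed, with no auxiliary inequality, eigenvector expansion or comparison iteration. Their theorem for sufficiently small heavy ball momentum then follows from the triangle inequality, with explicit constants and on a larger interval of parameters.
\end{abstract}

\noindent\textbf{Keywords.} Tensor equations, T-product, Kaczmarz methods, Convergence rate, Heavy ball momentum.

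\section{Introduction}\label{sec1}

This paper is concerned with the consistent tensor equation
\begin{equation}\label{eq:system}
\tA*\tX=\tB,
\end{equation}
in which $\tA\in\mathbb{R}^{n_1\times n_2\times n_3}$ is nonzero, $\tX\in\mathbb{R}^{n_2\times\ell\times n_3}$, $\tB\in\mathbb{R}^{n_1\times\ell\times n_3}$, and $*$ is the t-product of Kilmer and Martin \cite{KM}.

The randomized Kaczmarz method was carried over to \eqref{eq:system} by Ma and Molitor \cite{MM}. Recently, Ji, Sun and Yin \cite{JSY} introduced a residual-based tensor Kaczmarz method, which extends the surrogate hyperplane method of Wang and Yin \cite{WY}, and a greedy variant was studied in \cite{LSSY}. Let $m$ and $M$ be the squares of the smallest nonzero and the largest singular value of the block circulant matrix of $\tA$. The main theorem of \cite{JSY} states that, for an initial value in $\Ran$, the squared distance to the minimal norm solution after $k$ steps is at most $(1-q)^k$ times the initial one, where $q=4mM/(M+m)^2$. A second theorem treats heavy ball momentum with small nonnegative parameters.

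For matrices, the iteration is also known as the minimal error method, see \cite{NS}, and its rate is the classical one for steepest descent \cite{K}. Several ways to this rate are available. The Kantorovich inequality is used in \cite{JSY}. The related angle inequalities of Wielandt \cite{W} and of Bauer and Householder \cite{BH} have long been applied to projection methods, see \cite{LS}. Barr\'e, Taylor and d'Aspremont \cite{BTA} obtained the rate for smooth strongly convex functions from a weighted sum of interpolation inequalities. The shortest of the standard arguments compares the step with a Richardson step, whose factor is found from the spectrum and then optimized, see \cite[Chapter 2]{AST} and \cite{UV}. Each of these arguments rests on a separate estimate, which supplies the constant.

In this paper, the main theorem of \cite{JSY} is proved in full without such an estimate. The defining bound for $m$ is applied to one tensor, the defining bound for $M$ is applied to another, and the rate is read off from the resulting line \eqref{eq:key}. The two tensors are the sum and the difference of two unit tensors. This is the familiar polarization device, and the same pair describes the case of equality in Wielandt's inequality in the work of Lin and Sinnamon \cite{LS}, which is the closest to the present argument. Neither the rate nor the device is claimed as new; the contribution is the direct derivation. The momentum theorem of \cite{JSY} is deduced as well.

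The rest of the paper is arranged in four parts. Section \ref{sec2} recalls the t-product. Both convergence theorems are proved in Section \ref{sec3}, where the proofs are also compared with the earlier ones. Two exactly computed examples are given in Section \ref{sec4}, and Section \ref{sec5} concludes.

\section{Preliminaries of Tensor}\label{sec2}

This section fixes the notation, which follows \cite{JSY,KM}. All tensors are real. The inner product is $\langle\tX,\tY\rangle=\sum_{i,j,k}\tX_{ijk}\tY_{ijk}$, and $\|\tX\|_F^2=\langle\tX,\tX\rangle$.

\begin{definition}[t-product and transpose \cite{KM}]
Let $\unfold(\tX)$ be the matrix formed by stacking the frontal slices of $\tX$ vertically, let $\fold$ be the inverse operation, and let $\bcirc(\tA)$ be the block circulant matrix with first block column $\unfold(\tA)$. Then $\tA*\tX$ and $\tA^T$ are determined by
\[
\unfold(\tA*\tX)=\bcirc(\tA)\,\unfold(\tX),\qquad \bcirc(\tA^T)=\bcirc(\tA)^T .
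\]
\end{definition}

Since unfolding preserves the inner product, it holds that
\begin{equation}\label{eq:adjoint}
\langle\tA^T*\tY,\tX\rangle=\langle\tY,\tA*\tX\rangle .
\end{equation}
Hence $\Ran=\{\tA^T*\tY:\tY\in\mathbb{R}^{n_1\times\ell\times n_3}\}$ is the orthogonal complement of the null space of $\tX\mapsto\tA*\tX$. The solution of \eqref{eq:system} with minimal Frobenius norm, denoted by $\tX_*$, has no component in this null space, so that $\tX_*\in\Ran$.

\begin{definition}[extreme singular values]
The smallest nonzero singular value $\sigma_{\min}$ and the largest singular value $\sigma_{\max}$ of $\bcirc(\tA)$ are the minimum and the maximum of $\|\bcirc(\tA)z\|_2$ over the unit vectors $z$ in the range of $\bcirc(\tA)^T$.
\end{definition}

Put $m=\sigma_{\min}^2$ and $M=\sigma_{\max}^2$. Summing over the columns of $\unfold(\tZ)$ gives
\begin{equation}\label{eq:stretch}
m\|\tZ\|_F^2\le\|\tA*\tZ\|_F^2\le M\|\tZ\|_F^2,\qquad \tZ\in\Ran .
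\end{equation}
No assumption on the rank of $\bcirc(\tA)$ is made other than $\tA\ne0$. Throughout,
\begin{equation}\label{eq:rq}
r=\frac{M-m}{M+m}\in[0,1),\qquad
q=1-r^2=\frac{4\sigma_{\min}^2\sigma_{\max}^2}{(\sigma_{\min}^2+\sigma_{\max}^2)^2}.
\end{equation}

\section{Convergence of residual-based tensor Kaczmarz methods}\label{sec3}

For a tensor $\tX$ with residual $\eta=\tB-\tA*\tX$, one step of the method of \cite{JSY} produces
\begin{equation}\label{eq:step}
\tX^+=\tX+\alpha\,\tA^T*\eta,\qquad \alpha=\frac{\|\eta\|_F^2}{\|\tA^T*\eta\|_F^2},
\end{equation}
where $\alpha=0$ is understood if $\eta=0$. By \eqref{eq:adjoint},
\begin{equation}\label{eq:defined}
\langle\tA^T*\eta,\tX-\tX_*\rangle=-\|\eta\|_F^2,
\end{equation}
so the denominator in \eqref{eq:step} is nonzero whenever $\eta\ne0$. The residual-based tensor Kaczmarz method is the iteration $\tX_{k+1}=\tX_k^+$.

The whole analysis is contained in the following lemma on a single step.

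\begin{lemma}\label{lem:step}
If $\tX\in\Ran$, then $\tX^+\in\Ran$ and
\[
\|\tX^+-\tX_*\|_F\le r\,\|\tX-\tX_*\|_F .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:step}, $\tX^+$ lies in $\Ran$, and so do $\tE=\tX-\tX_*$ and $\tE^+=\tX^+-\tX_*$. By \eqref{eq:defined} and the choice of $\alpha$,
\[
\langle\tA^T*\eta,\tE^+\rangle=-\|\eta\|_F^2+\alpha\|\tA^T*\eta\|_F^2=0 .
\]
Since $\eta=-\tA*\tE$ and $\alpha\,\tA^T*\eta=\tE^+-\tE$, this equality gives both
\[
\langle\tA*\tE,\tA*\tE^+\rangle=0
\qquad\text{and}\qquad
\langle\tE,\tE^+\rangle=\|\tE^+\|_F^2 .
\]
It may be assumed that $\tE^+\ne0$, and then $\tE\neq0$. The unit tensors $\tU=\tE/\|\tE\|_F$ and $\tW=\tE^+/\|\tE^+\|_F$ thus have orthogonal images under $\tA$, and their inner product is the ratio $c=\|\tE^+\|_F/\|\tE\|_F$. The sum and the difference of two orthogonal tensors have equal norms, so \eqref{eq:stretch} and $\|\tU\pm\tW\|_F^2=2(1\pm c)$ yield
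\begin{equation}\label{eq:key}
2m(1+c)\le\|\tA*(\tU+\tW)\|_F^2=\|\tA*(\tU-\tW)\|_F^2\le 2M(1-c).
\end{equation}
Therefore $c\le(M-m)/(M+m)=r$.
\end{proof}

The main theorem, which is \cite[Theorem 3.1]{JSY}, follows at once.

\begin{theorem}\label{thm:main}
Let \eqref{eq:system} be consistent with $\tA\neq0$, let $\tX_0\in\Ran$, and let $\tX_{k+1}=\tX_k^+$. Then $\tX_k$ converges to the minimal Frobenius norm solution $\tX_*$, and with $q$ given by \eqref{eq:rq},
\[
\|\tX_k-\tX_*\|_F^2\le(1-q)^k\|\tX_0-\tX_*\|_F^2,\qquad k=1,2,\ldots .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:step} $k$ times and use $r^2=1-q<1$.
\end{proof}

\begin{remark}
To compare with the earlier proofs, let $H$ be the operator $\tZ\mapsto\tA^T*\tA*\tZ$ on $\Ran$.

The proof in \cite{JSY} expresses the decrease of the squared error as $\langle\tE,H\tE\rangle^2/\|H\tE\|_F^2$ and bounds it by quoting the Kantorovich inequality. In the form stated there, the inequality involves $H^{-1}$ and has to be applied at $H^{1/2}\tE$.

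The Richardson argument first notes that $\tE^+$ is the shortest tensor of the form $\tE-\tau H\tE$. It then uses the operator norm bound
\[
\|I-\tau H\|\le\max\{|1-\tau m|,|1-\tau M|\},
\]
and finally minimizes over $\tau$. This is also brief once the norm bound is granted. However, \eqref{eq:stretch} controls only the quadratic form of $I-\tau H$. Passing to its norm requires an eigenvector expansion, or the theorem that the norm of a self-adjoint operator equals its numerical radius. The line \eqref{eq:key} takes the place of all three steps, and no parameter has to be chosen.

For arbitrary unit tensors in $\Ran$ with orthogonal images, the bound $\langle\tU,\tW\rangle\le r$ is Wielandt's inequality in the real case. In \cite[Corollary 2.7]{LS} it is deduced from a more general theorem on angles, whose proof uses a simultaneously orthogonal basis and a monotonicity argument. It is not assumed here, since \eqref{eq:key} proves it.
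\end{remark}

\begin{remark}
The middle equality of \eqref{eq:key} also gives the exact factor of every step with $\tE^+\ne0$. Since $0<c<1$, the quotients $\mu_\pm=\|\tA*(\tU\pm\tW)\|_F^2/\|\tU\pm\tW\|_F^2$ are defined, and
\[
\frac{\|\tE^+\|_F}{\|\tE\|_F}=\frac{\mu_--\mu_+}{\mu_-+\mu_+}.
\]
Hence such a step attains the factor $r$ if and only if $\mu_+=m$ and $\mu_-=M$, in agreement with the equality condition in \cite{LS}.
\end{remark}

With the heavy ball momentum of Polyak \cite{P}, the iteration of \cite{JSY} becomes
\begin{equation}\label{eq:hb}
\tX_{k+1}=\tX_k^++\gamma_k(\tX_k-\tX_{k-1}),\qquad k=0,1,2,\ldots,
\end{equation}
where usually $\tX_{-1}=\tX_0$. In \cite[Theorem 3.2]{JSY}, linear convergence is stated for
\begin{equation}\label{eq:gstar}
0\le\gamma_k<\gamma_*=\frac{-(5-q)+\sqrt{(5-q)^2+16q}}{8}.
\end{equation}
That statement is contained in the next theorem.

\begin{theorem}\label{thm:hb}
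Let \eqref{eq:system} be consistent with $\tA\neq0$, and let $\tX_{-1},\tX_0\in\Ran$. Suppose that $|\gamma_k|\le\gamma$ for all $k$, where $0<\gamma<(1-r)/2$. Then the iterates \eqref{eq:hb} satisfy
\[
\|\tX_k-\tX_*\|_F^2\le C\rho^k,\qquad
\rho=r+2\gamma\in(0,1),\quad C=\max_{j\in\{-1,0\}}\|\tX_j-\tX_*\|_F^2 .
\]
Under condition \eqref{eq:gstar}, the hypothesis on $\gamma_k$ holds with $\gamma=\gamma_*$.
\end{theorem}

\begin{proof}
All iterates lie in $\Ran$. For $e_k=\|\tX_k-\tX_*\|_F$, Lemma \ref{lem:step} and the triangle inequality give
\[
e_{k+1}\le re_k+\gamma(e_k+e_{k-1})\le\rho\max\{e_k,e_{k-1}\}.
\]
The bound $e_k^2\le C\rho^k$ is true for $k=-1$ and $k=0$. If it is true for $k-1$ and $k$, then $e_{k+1}^2\le\rho^2\cdot C\rho^{k-1}=C\rho^{k+1}$, so it holds for all $k$.

Finally, $\gamma_*$ is the positive root of $4t^2+(5-q)t=q$, and $5-q\ge4$. Hence $4\gamma_*<q=(1+r)(1-r)<2(1-r)$, that is, $\gamma_*<(1-r)/2$.
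\end{proof}

\begin{remark}
Working with norms instead of their squares removes Young's inequality and the characteristic roots used in \cite{JSY}. It also gives one $\rho$ for all sequences satisfying \eqref{eq:gstar}, including those which approach $\gamma_*$. For the greedy variant, parameters of both signs are treated in \cite[Lemma 3.8]{LSSY} by Young's inequality with a free weight, and optimizing that weight leads to a condition of the same form as $r+2\gamma<1$.
\end{remark}

\section{Examples}\label{sec4}

Two examples are computed exactly to show the scope of the theorems. They are not needed for the proofs. Numerical experiments with both methods can be found in \cite{JSY}.

\begin{example}\label{ex:sharp}
The classical zigzag of steepest descent, see for instance \cite[Example 1.3]{KGT}, shows that Theorem \ref{thm:main} is sharp for every $\tA\ne0$. If $m=M$, one step gives the solution. If $m<M$, let $v$ and $w$ be unit right singular vectors of $\bcirc(\tA)$ for $\sigma_{\min}$ and $\sigma_{\max}$, and put $\tP=\fold([v,0,\ldots,0])$ and $\tQ=\fold([w,0,\ldots,0])$. These tensors are orthonormal, lie in $\Ran$, and satisfy $H\tP=m\tP$ and $H\tQ=M\tQ$. For $\tE=s(\sqrt M\,\tP\pm\sqrt m\,\tQ)$ with $s\ne0$, it is found that
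\[
\|\eta\|_F^2=2mMs^2,\qquad \|\tA^T*\eta\|_F^2=mM(M+m)s^2,\qquad \alpha=\frac{2}{M+m},
\]
and so $\tE^+=rs(\sqrt M\,\tP\mp\sqrt m\,\tQ)$. For $\tX_0=\tX_*+\sqrt M\,\tP+\sqrt m\,\tQ$, the bound of Theorem \ref{thm:main} is therefore an equality for every $k$.
\end{example}

\begin{example}
For computations, the parameter
\[
\gamma_k=-\alpha_k\frac{\langle\tA^T*\eta_k,\tX_k-\tX_{k-1}\rangle}{\|\tX_k-\tX_{k-1}\|_F^2}
\]
is suggested in \cite{JSY}, where $\eta_k$ and $\alpha_k$ are the residual and the step size at $\tX_k$. Take $\tX_0$ from Example \ref{ex:sharp} and $\tX_1=\tX_0^+$. Then $\alpha_1=2/(M+m)$,
\[
\langle\tA^T*\eta_1,\tX_1-\tX_0\rangle=-2mMr^2,\qquad \|\tX_1-\tX_0\|_F^2=\frac{4mM}{M+m},
\]
and hence $\gamma_1=r^2$, which exceeds $(1-r)/2$ when $r>1/2$. The bound on $\gamma_k$, both in Theorem \ref{thm:hb} and in \cite[Theorem 3.2]{JSY}, is thus a hypothesis which this rule need not satisfy. Theorem \ref{thm:hb} does apply if the computed values are truncated to $[-\gamma,\gamma]$ with $0<\gamma<(1-r)/2$.
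\end{example}

\section{Conclusion}\label{sec5}

For consistent real tensor equations and initial values in $\Ran$, the sharp convergence bound of the residual-based Kaczmarz method is obtained by applying the definition of the extreme singular values to the sum and the difference of two consecutive normalized errors. The same one-step estimate and the triangle inequality give linear convergence with heavy ball momentum whenever $\sup_k|\gamma_k|<(1-r)/2$, which includes the range of parameters in \cite{JSY}.

\end{document}
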